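\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}

\title{Zeros of Hermite Spectrograms of Deterministic Signals:\\ a Linear Lower Bound for Each Charge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrogram of complex white noise with the Hermite window of order $n$ has about $n/2$ zeros of each charge per unit area. We prove that a lower bound of this order needs no randomness. Let $f$ be any tempered distribution whose Gaussian spectrogram has a positive upper mean and a finite upper mean square over large discs. Then, for all large $n$, the positive zeros and the negative zeros of its $n$-th Hermite spectrogram each have upper density at least $cn$, where $c>0$ depends only on these two means. If the local averages of the Gaussian spectrogram also approach a constant in mean square, the bound holds for the lower density, with an absolute constant. It follows that the Zak transform of the $n$-th Hermite function has at least $cn$ zeros of each charge in the unit square when $n$ is large. It also follows that, on a flat torus with a constant nonzero magnetic field, every $k$-th eigenfunction of the magnetic Laplacian has at least $ck$ vortices of each sign when $k$ is large. The proof combines fourth moment estimates with the fact that a multitaper spectrogram is the stream function of the phase current.
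\end{abstract}

\section{Introduction}

Flandrin \cite{Flandrin} proposed to locate a signal by looking for gaps in the pattern of spectrogram zeros produced by noise. For the Gaussian window, this pattern is the zero set of a Gaussian entire function \cite{BFC}. Haimi, Koliander and Romero \cite{HKR} treated general windows, for which each zero carries a charge, namely its winding number. For complex white noise and the Hermite window $h_n$, the intensities of positive and negative zeros are
\begin{equation}\label{eq:noise}
\rho_n^+=\frac{(n+1)^2}{2n+1},\qquad \rho_n^-=\frac{n^2}{2n+1}.
\end{equation}
Fluctuations are studied in \cite{FHKR}, and correlations between different orders in \cite{AS}. Our starting point is the work of Bellourak, Meignen, Polisano and Nahon \cite{BMPN}. They give a short proof of \eqref{eq:noise}, compute the two-point functions of the charges, and suggest using the two families of zeros to tell signal from noise.

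This suggestion raises a question. Is the abundance of zeros in \eqref{eq:noise} caused by the noise, or does the window impose it on any signal that fills the time-frequency plane? The Kac--Rice formula says nothing about a given signal. The argument principle only controls the difference between the numbers of positive and negative zeros, and that difference does not grow with $n$.

The question is already nontrivial for the Dirac comb, where it concerns the zeros of the Zak transform of $h_n$. These have been studied since Boon, Zak and Zucker \cite{BZZ}. Particular zeros, located through symmetries and sign changes, give counterexamples to the frame set conjecture for Hermite functions; see \cite{HLV}. More generally, signals that are periodic in time and frequency correspond to eigenfunctions of the magnetic Laplacian on a flat torus. Morin and Rivi\`ere \cite{MR} proved that these eigenfunctions equidistribute. The random wave model \cite{BD} predicts that their number of zeros is proportional to the eigenvalue. Zeros of eigensections of line bundles also enter the nodal analysis of \cite{JZ}. We know of no earlier lower bound of the predicted order, either for the Zak transforms or for these magnetic eigenfunctions.

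There is no local reason for such a bound. A real solution of the Helmholtz equation vanishes in every disc of radius one wavelength, but a complex plane wave never vanishes. For ordinary toral eigenfunctions, Bourgain \cite{Bourgain} and Buckley and Wigman \cite{BW} obtained nodal counts by observing the function around a random point and proving a Gaussian limit. We borrow the random point. Their Gaussian limit, however, rests on arithmetic control of moments of all orders, which is not available here.

We show that moments of order four suffice. For every signal whose Gaussian spectrogram has positive upper mean and finite upper mean square, each family of zeros has upper density at least a constant times $n$, for all large $n$ (Theorem \ref{thm:main}). This gives the predicted order as a lower bound for the Zak transform and for every high-energy eigenfunction on a flat torus with constant nonzero magnetic field (Corollary \ref{cor:torus}). The constant is not explicit, and we do not prove an asymptotic formula.

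The proof has three steps. First, an integration by parts bounds the kinetic energy of the phase, in a square that misses one of the two charges, by the oscillation of a stream function. Second, this stream function is a multitaper spectrogram, and it typically varies by only $o(L)$ over $L$ wavelengths. Together these steps say that a transform with few zeros must locally be almost real, up to a constant phase. Third, we exclude this last possibility by testing the square of the transform against squeezed Gaussians.

Section \ref{sec:background} fixes notation and Section \ref{sec:results} states the results. Section \ref{sec:stream} treats the stream function, and Section \ref{sec:moments} presents the moment estimates. They are combined in Section \ref{sec:proofs}. The longer computations are in the Appendix.

\section{Background}\label{sec:background}

The letter $C$ denotes absolute constants. We write $z=x+iy$ and $d\mu=dx\,dy/\pi$, so that the disc $B_R$ of radius $R$ centered at $0$ has measure $R^2$. Norms and convolutions on $\C$ refer to $\mu$. We put $G_r(z)=r^{-2}e^{-|z|^2/r^2}$, which has integral one.

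\subsection{The short-time Fourier transform}

Let $a=\sqrt\pi\,t+\frac1{2\sqrt\pi}\frac{d}{dt}$ and $W_z=\exp(\bar z a^*-za)$. These unitary operators satisfy $W_zW_w=e^{i\Im(\bar zw)}W_{z+w}$. For $f\in\mathcal S'(\R)$ and $g\in\mathcal S(\R)$, set
\[
F_g(z)=\ip{f}{W_zg}=e^{-ixy}\,V_gf\Big(\frac{x}{\sqrt\pi},-\frac{y}{\sqrt\pi}\Big),
\qquad V_gf(u,v)=\int f(t)\overline{g(t-u)}e^{-2\pi ivt}\,dt .
\]
Thus $\mu$ is the usual area in the time-frequency plane. We use the reproducing formula
\begin{equation}\label{eq:repro}
F_g(z)=\int F_{h_0}(w)\ip{W_wh_0}{W_zg}\,d\mu(w),\qquad h_0(t)=2^{1/4}e^{-\pi t^2},
\end{equation}
and Moyal's identity $\int\ip{f}{W_zg}\overline{\ip{f'}{W_zg'}}\,d\mu=\ip f{f'}\ip{g'}g$ for square integrable functions \cite{Groch}.

The Fourier transform $\hat\varphi(\beta)=\int\varphi(z)e^{-2i\Im(\bar\beta z)}d\mu(z)$ is unitary, and $\hat G_r(\beta)=e^{-r^2|\beta|^2}$. For $f\in L^2(\R)$, Moyal's identity gives
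\begin{equation}\label{eq:fourier}
\widehat{F_g\overline{F_{g'}}}(\beta)=\chi_f(\beta)\ip{W_\beta g'}{g},\qquad \chi_f(\beta)=\ip f{W_\beta f}.
\end{equation}

\subsection{Hermite windows}

Let $h_n=(a^*)^nh_0/\sqrt{n!}$ and $F_n=F_{h_n}$. The Gaussian spectrogram of $f$ is denoted by
\[
p=|F_0|^2 .
\]
Each $F_n$ is real analytic, and it is not identically zero if $f\ne0$. With $D_+=\partial-\bar z/2$ and $D_-=\bar\partial+z/2$, one has
\begin{equation}\label{eq:ladder}
D_+F_n=\sqrt{n+1}\,F_{n+1},\qquad D_-F_n=-\sqrt n\,F_{n-1}.
\end{equation}
Let $\Av(z)=(-y,x)$, so that $\curl\Av=2$. The magnetic Laplacian $-(\nabla-i\Av)^2=2-4D_+D_-$ multiplies $F_n$ by $\kappa^2$, where
\[
\kappa=\sqrt{4n+2}.
\]
The wavelength of $F_n$ is therefore of order $1/\kappa$.

For $\alpha\in\{0,1\}$, the classical estimate for Laguerre functions \cite[Lemma 1.5.3]{Than} gives
\begin{equation}\label{eq:laguerre}
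|\ip{W_\beta h_k}{h_{k+\alpha}}|^2=\frac{k!}{(k+\alpha)!}|\beta|^{2\alpha}L_k^{(\alpha)}(|\beta|^2)^2e^{-|\beta|^2}\le\frac{C}{\sqrt{k+1}\,|\beta|},\qquad 0<|\beta|^2\le 2k+\alpha+1 .
\end{equation}

\subsection{The charge of a zero}

We control the phase by complexification, as is done for nodal sets in \cite{DF}.

\begin{lemma}\label{lem:phase}
Let $g$ be holomorphic near $\{|t|\le4L\}$, with $g(0)\neq0$ and $|g|\le e^H|g(0)|$ there, where $H\ge1$. Then $\int_{-L}^L|\Im(g'/g)|\,dt\le CH$.
\end{lemma}

\begin{proof}
By Jensen's formula, $g$ has at most $CH$ zeros $t_k$ with $|t_k|\le2L$. For $|t|\le L$ one has $g'/g=\sum_k(t-t_k)^{-1}+O(H/L)$ \cite[\S3.9, Lemma $\alpha$]{Titch}. Each zero contributes at most $\pi$ to the integral.
\end{proof}

For a deterministic signal, zeros can be degenerate or lie on curves. The next lemma defines the charge in all cases.

\begin{lemma}\label{lem:charge}
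Let $F:\C\to\C$ be real analytic and not identically zero. There is a locally finite set $\Sigma\subset F^{-1}(0)$ such that $\Im(\nabla F/F)$ extends smoothly to $\C\setminus\Sigma$. This vector field is locally integrable on $\C$, and
\[
\curl\Im(\nabla F/F)=2\pi\sum_{w\in\Sigma}q(w)\delta_w,\qquad q(w)\in\mathbb Z .
\]
Put $q=0$ outside $\Sigma$. At an isolated zero, $q$ is the winding number of $F$.
\end{lemma}

See Appendix \ref{app:charge} for the proof. A zero is \emph{positive} if $q>0$ and \emph{negative} if $q<0$. At a simple zero, $q$ is the sign of the Jacobian, as in \cite{HKR,BMPN}. We denote by $N_n^\pm(B)$ the number of positive or negative zeros of $F_n$ in $B$, counted without multiplicity. These numbers are finite when $B$ is bounded.

\section{Zeros of deterministic signals}\label{sec:results}

\subsection{Densities}

For $f\in\mathcal S'(\R)$, define the upper mean and the upper mean square of its Gaussian spectrogram by
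\[
P_f=\limsup_{R\to\infty}\frac1{R^2}\int_{B_R}p\,d\mu,\qquad K_f=\limsup_{R\to\infty}\frac1{R^2}\int_{B_R}p^2\,d\mu .
\]

\begin{definition}
The signal $f$ is \emph{flat} if $P_f>0$, $K_f<\infty$ and
\[
\lim_{r\to\infty}\ \limsup_{R\to\infty}\frac1{R^2}\int_{B_R}|p*G_r-P_f|^2\,d\mu=0 .
\]
\end{definition}

A nonzero signal is flat if $p$ is periodic with respect to a lattice. By the ergodic theorems, a random signal is almost surely flat if $p$ is a stationary ergodic field with $0<\mathbb E\,p(0)^2<\infty$. White noise is one such signal.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_*>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $P_f>0$ and $K_f<\infty$, then for both signs and all $n\ge n_0(f)$,
\[
\limsup_{R\to\infty}\frac{N_n^\pm(B_R)}{R^2}\ge\frac{c_*}{8}\,\frac{P_f^2}{K_f}\,n .
\]
\item[(ii)] If $f$ is flat, then for both signs and all $n\ge n_0(f)$,
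\[
\liminf_{R\to\infty}\frac{N_n^\pm(B_R)}{R^2}\ge c_*\,n .
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:noise}, the order $n$ cannot be improved, and $c_*\le1/2$. Some assumption like $P_f>0$ is needed to get many zeros: for $f=h_0$, the function $F_n$ is a multiple of $\bar z^ne^{-|z|^2/2}$ and vanishes at one point.

\begin{corollary}\label{cor:torus}
\begin{enumerate}
\item[(i)] For all large $n$, the Zak transform $Zh_n(u,v)=\sum_{k\in\mathbb Z}h_n(u+k)e^{-2\pi ikv}$ has at least $c_*n$ positive and $c_*n$ negative zeros in $[0,1)^2$.
\item[(ii)] Fix a magnetic Laplacian with constant nonzero field on a flat two-dimensional torus, and list its eigenvalues in increasing order with multiplicity. For all large $k$, every eigenfunction for the $k$-th eigenvalue has at least $c_*k/2$ positive and $c_*k/2$ negative zeros.
\end{enumerate}
\end{corollary}

\subsection{A statement in finite discs}

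Both results come from the next theorem. It also applies to signals of finite energy, and it shows that both charges are present near most points.

\begin{theorem}\label{thm:local}
For every $\varepsilon\in(0,1)$ there are $L,\eta,n_0>0$ with the following property. Let $K,r\ge1$, $n\ge n_0(Kr)^{12}$ and $R\ge R_0(\varepsilon,K,r,n)$. Suppose that $f\in\mathcal S'(\R)$ and $P>0$ satisfy
\begin{align}
\int_{B_t}p^2\,d\mu&\le KP^2t^2\qquad\text{for all }t\ge R,\label{eq:H1}\\
\int_{B_{4R}}|p*G_r-P|^2\,d\mu&\le\eta P^2R^2.\label{eq:H2}
\end{align}
Then every point of $B_R$ outside a set of measure at most $\varepsilon R^2$ lies within distance $L/\sqrt n$ of a positive zero and of a negative zero of $F_n$.
\end{theorem}

\section{The multitaper spectrogram as a stream function}\label{sec:stream}

\subsection{The phase current}

Define the current and the covariant phase gradient of $F_n$ by
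\[
\jj=\Im\big(\overline{F_n}(\nabla-i\Av)F_n\big),\qquad \vv=\frac{\jj}{|F_n|^2}=\Im\frac{\nabla F_n}{F_n}-\Av .
\]
We also introduce the multitaper spectrograms
\[
S_n=\sum_{k<n}|F_k|^2,\qquad \psi=\tfrac12(S_n+S_{n+1}),
\]
and write $\nabla^\perp=(-\partial_y,\partial_x)$. The following identity is of Christoffel--Darboux type. For $n=0$ it gives the familiar relation between current and density in the lowest Landau level \cite{GMP}.

\begin{proposition}\label{prop:stream}
One has $\partial S_n=\sqrt n\,F_n\overline{F_{n-1}}$ and $\jj=\nabla^\perp\psi$.
\end{proposition}

\begin{proof}
By \eqref{eq:ladder},
\[
\partial|F_k|^2=\overline{F_k}\,D_+F_k+F_k\,\overline{D_-F_k}=\sqrt{k+1}\,F_{k+1}\overline{F_k}-\sqrt k\,F_k\overline{F_{k-1}},
\]
and the sum over $k<n$ telescopes. The components of $\nabla-i\Av$ are $D_++D_-$ and $i(D_+-D_-)$. Hence
\[
\jj_1-i\jj_2=-i\overline{F_n}\,D_+F_n+iF_n\,\overline{D_-F_n}=-i\,\partial(S_{n+1}+S_n)=-\partial_y\psi-i\partial_x\psi.\qedhere
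\]
\end{proof}

\begin{remark}
The correspondence between maxima of $|F_0|^2$ and negative zeros of $F_1$ \cite{HKR,Abreu,BMPN} extends to every order once $|F_0|^2$ is replaced by $S_n$. Indeed, $\partial\bar\partial S_n=n(|F_n|^2-|F_{n-1}|^2)$. At a zero of $F_n$, the Hessian determinant of $S_n$ equals $-4n|F_{n-1}|^2$ times the Jacobian $(n+1)|F_{n+1}|^2-n|F_{n-1}|^2$ of $F_n$. So the nondegenerate local maxima of $S_n$ are exactly the simple negative zeros of $F_n$.
\end{remark}

\subsection{Squares that miss one charge}

Pairing a phase gradient with a stream function is a standard device for Ginzburg--Landau vortices \cite{BBH}. We truncate the stream function, so that it only has to be controlled in measure.

\begin{proposition}\label{prop:square}
Let $Q$ be a square of Euclidean area $|Q|$ whose boundary avoids the set $\Sigma$ associated with $F_n$. Suppose that $Q$ contains no positive zero, or no negative zero. Then, for all $b\in\R$ and $s>0$,
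\[
\int_{Q\cap\{|\psi-b|\le s\}}\frac{|\jj|^2}{|F_n|^2}\,dx\,dy\le6s\,(V+2|Q|),\qquad V=\int_{\partial Q}|\vv\cdot d\ell| .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:charge}, $\curl\vv=2\pi\sum q(w)\delta_w-2$. For smooth $\varphi$, Stokes' formula gives
\[
\int_Q\vv\cdot\nabla^\perp\varphi\,dx\,dy=\int_{\partial Q}\varphi\,\vv\cdot d\ell-2\pi\sum_{w\in Q}q(w)\varphi(w)+2\int_Q\varphi\,dx\,dy .
\]
Take first $\varphi=1$. Since the charges have one sign, we get $2\pi\sum_Q|q|\le V+2|Q|$. Take next $\varphi=s\tanh((\psi-b)/s)$. The right-hand side is then at most $2s(V+2|Q|)$. By Proposition \ref{prop:stream}, the integrand on the left is $\cosh^{-2}((\psi-b)/s)\,|\jj|^2/|F_n|^2$. It is nonnegative, and $\cosh^{-2}(1)>1/3$.
\end{proof}

\section{Estimates at the scale of the wavelength}\label{sec:moments}

\subsection{The rescaled transform}

From now on $n\ge2$. For $z\in\C$ and $\zeta\in\C\simeq\R^2$, put
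\[
\Phi_z(\zeta)=\ip f{W_zW_{\zeta/\kappa}h_n}=e^{-i\Im(\bar z\zeta)/\kappa}F_n(z+\zeta/\kappa),\qquad
\Theta(z)^2=\sum_{k\ge0}2^{-|k-n|}|F_k(z)|^2 .
\]
Since $\Av(z)\cdot w=\Im(\bar zw)$, we have
\begin{equation}\label{eq:rescaled}
\kappa^{-1}\jj(z+\zeta/\kappa)=\Im\big(\overline{\Phi_z}\nabla\Phi_z\big)(\zeta)-\kappa^{-2}\Av(\zeta)|\Phi_z(\zeta)|^2 .
\end{equation}

\begin{lemma}\label{lem:growth}
The function $\Phi_z$ extends from $\R^2$ to an entire function on $\C^2$, and
\[
|\Phi_z(\zeta)|\le C\,\Theta(z)\exp\big(C|\zeta|+C|\zeta|^2/n\big),\qquad\zeta\in\C^2 .
\]
\end{lemma}

This is proved in Appendix \ref{app:growth}. For $\lambda\ge1$, consider the local averages
\[
X_\lambda(z)=\int|\Phi_z|^2G_\lambda\,d\mu=(|F_n|^2*G_{\lambda/\kappa})(z),\qquad Y_\lambda(z)=\int\Phi_z^2\,G_\lambda\,d\mu .
\]
One has $|Y_\lambda|=X_\lambda$ when $\Phi_z$ is a constant multiple of a real function. A gap between the two quantities forces a current.

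\begin{lemma}\label{lem:current}
Given $\lambda,M\ge1$ and $\varepsilon>0$, there are $\delta\in(0,1)$ and $n_1$ such that the following holds for all $n\ge n_1$, all $f$ and all $z$. If
\begin{equation}\label{eq:good}
\Theta(z)\le M,\qquad X_\lambda(z)\ge\tfrac12,\qquad|Y_\lambda(z)|\le\tfrac14,
\end{equation}
then $\mu\{\zeta\in B_1:|\jj(z+\zeta/\kappa)|<\delta\kappa\}\le\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\delta\to0$. By Lemma \ref{lem:growth} and Montel's theorem, a subsequence of the functions $\Phi_z$ converges locally uniformly on $\C^2$ to an entire function $\Phi$. The same lemma allows dominated convergence, so $\int|\Phi|^2G_\lambda\,d\mu\ge1/2$ and $|\int\Phi^2G_\lambda\,d\mu|\le1/4$.

By \eqref{eq:rescaled}, $\Im(\overline\Phi\nabla\Phi)$ vanishes on a subset of $B_1$ of measure at least $\varepsilon$. Being real analytic, it vanishes on $\R^2$. Thus $\Phi$ has a constant phase $\theta$ on some disc, and $\Im(e^{-i\theta}\Phi)=0$ on $\R^2$ by analyticity. This contradicts the two integral bounds.
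\end{proof}

\subsection{Fourth moments}

For $f\in L^2(\R)$, write
\[
E=\|p\|_2^2,\qquad E_r=\|p*G_r\|_2^2,\qquad d\nu=|\chi_f|^2d\mu .
\]
By \eqref{eq:fourier} and Proposition \ref{prop:stream}, the Fourier transforms of $|F_n|^2$ and of $2\kappa^{-1}\partial\psi$ are $\chi_f\tau_0$ and $\chi_f\tau_1$, where
\[
\tau_0(\beta)=\ip{W_\beta h_n}{h_n},\qquad
\tau_1(\beta)=\frac{\sqrt n\,\ip{W_\beta h_{n-1}}{h_n}+\sqrt{n+1}\,\ip{W_\beta h_n}{h_{n+1}}}{\kappa}.
\]
These functions are continuous and bounded by $1$, with $\tau_0(0)=1$ and $\tau_1(0)=0$.

\begin{proposition}\label{prop:L2}
Let $f\in L^2(\R)$, $r\ge1$ and $1\le\lambda\le n^{1/4}$. Put $\Ecal(\lambda)=E_r/\lambda+rn^{-1/12}E$. Then
\begin{gather}
\|F_n\|_4^4\le C\Ecal(1),\qquad\|Y_\lambda\|_2^2\le C\Ecal(\lambda),\label{eq:L4}\\
\int_{|\beta|>1/r}\min\Big(1,\frac{\kappa^2}{\lambda^2|\beta|^2}\Big)\big(|\tau_0|^2+|\tau_1|^2\big)\,d\nu\le C\Ecal(\lambda).\label{eq:high}
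\end{gather}
\end{proposition}

The proof is in Appendix \ref{app:L2}. Taking $r=1$ gives $\|F_n\|_4\le C\|F_0\|_4$, an analogue of Zygmund's inequality for toral eigenfunctions \cite{Zyg}. The essential point is the bound on $Y_\lambda$. It says that, when $\Ecal(\lambda)$ is small, $F_n$ can be locally real only where it is weak or on a small set.

A cutoff argument, given in Appendix \ref{app:local}, transfers these estimates to the setting of Theorem \ref{thm:local}.

\begin{proposition}\label{prop:local}
Let $K,r,\lambda\ge1$, $n\ge(\lambda Kr)^{12}$ and $R\ge R_1(K,r,\lambda,n)$. Assume \eqref{eq:H1} and \eqref{eq:H2} with $P=1$ and $\eta\le1$. Then
\begin{align}
\int_{B_{2R}}\Theta^2\,d\mu&\le CR^2,\label{eq:M1}\\
\int_{B_{2R}}\big(|X_\lambda-1|^2+|Y_\lambda|^2\big)\,d\mu&\le C(\lambda^{-1}+\eta)R^2,\label{eq:M2}\\
\int_{B_{2R}}|\psi(z+w)-\psi(z)|^2\,d\mu(z)&\le C\lambda^2(\lambda^{-1}+\eta)R^2\qquad\text{for }|w|\le2\lambda/\kappa.\label{eq:M3}
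\end{align}
\end{proposition}

\section{Proof of the lower bounds}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:local}}

We may assume $P=1$. It is enough to bound the exceptional set by $C\varepsilon R^2$. Put $\lambda=1/\varepsilon$ and $M=\varepsilon^{-1/2}$, and take $\delta,n_1$ from Lemma \ref{lem:current}. Let $\gamma=\delta^2/(C_1M^2)$, where $C_1$ is the absolute constant that appears in \eqref{eq:contradiction} below. Choose $L\ge\max(\lambda,\log(M^2/\delta))$ and $0<\eta\le\varepsilon$ such that
\[
\gamma^{-2}(L^{-1}+\eta)\le\varepsilon .
\]
Finally let $n_0=\max(2,n_1,L^{12})$. For large $R$, Proposition \ref{prop:local} applies both with $\lambda$ and with $L$ in place of $\lambda$.

\emph{Most points carry a current.} Call a point $w$ \emph{regular} if $\Theta(w)\le M$ and $|\jj(w)|\ge\delta\kappa$. By \eqref{eq:M1}, \eqref{eq:M2} and Chebyshev's inequality, \eqref{eq:good} fails on a subset of $B_{2R}$ of measure at most $C\varepsilon R^2$. By Lemma \ref{lem:current} and Fubini's theorem, the nonregular points of $B_{3R/2}$ then have measure at most $C\varepsilon R^2$. Proposition \ref{prop:stream} gives $|\jj|=2|\partial\psi|\le\kappa|F_n|\Theta$. Hence, at a regular point,
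\begin{equation}\label{eq:regular}
\frac\delta M\le|F_n|\le M,\qquad\frac{|\jj|^2}{|F_n|^2}\ge\frac{\delta^2\kappa^2}{M^2}.
\end{equation}

\emph{Most squares are typical.} Let $Q_z$ be the square with center $z$ and side $2L/\kappa$, parallel to the axes. Apply \eqref{eq:M3} with $L$ in place of $\lambda$. For each $w\in Q_0$, the set of $z\in B_R$ with $|\psi(z+w)-\psi(z)|>\gamma L$ has measure at most $C\varepsilon R^2$. By Fubini's theorem and Markov's inequality, all $z\in B_R$ outside a set of measure $C\varepsilon R^2$ therefore have the following properties:
\begin{enumerate}
\item[(a)] $\partial Q_z$ avoids the countable set $\Sigma$, and the midpoints of its four sides are regular;
\item[(b)] at least half of $Q_z$ consists of regular points at which $|\psi-\psi(z)|\le\gamma L$.
\end{enumerate}

\emph{A typical square contains both charges.} Fix such a point $z$. A side of $Q_z$ has the form $\{w+te/\kappa:|t|\le L\}$, where $w$ is regular and $e$ is a coordinate vector. Let $g(t)=\Phi_w(te)$. By \eqref{eq:rescaled} and $\Av(te)\cdot e=0$, we have $\vv\cdot d\ell=\Im(g'/g)\,dt$ on this side. Lemma \ref{lem:growth} gives $|g(t)|\le CMe^{CL}$ for complex $|t|\le4L$, and $|g(0)|\ge\delta/M$ by \eqref{eq:regular}. Lemma \ref{lem:phase} now yields
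\[
\int_{\partial Q_z}|\vv\cdot d\ell|\le C\big(L+\log(M^2/\delta)\big)\le CL .
\]
Also $|Q_z|=4L^2/\kappa^2\le1$. Suppose that $Q_z$ misses one of the charges. Apply Proposition \ref{prop:square} with $b=\psi(z)$ and $s=\gamma L$. By (b) and \eqref{eq:regular},
\begin{equation}\label{eq:contradiction}
\frac{2L^2}{\kappa^2}\cdot\frac{\delta^2\kappa^2}{M^2}\le C_1\gamma L^2
\end{equation}
with an absolute constant $C_1$. This contradicts the choice of $\gamma$. Since $Q_z$ lies within distance $L/\sqrt n$ of $z$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix $L,\eta,n_0$ as in Theorem \ref{thm:local} for $\varepsilon=1/4$, with $n_0\ge L^2$, and put $c_*=1/(2L^2)$. Under the hypotheses of that theorem, and for large $R$, the nonexceptional points of $B_{R-1}$ have measure at least $R^2/2$. They are covered by the discs of measure $L^2/n$ centered at the positive zeros in $B_R$, and likewise for the negative zeros. Hence
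\begin{equation}\label{eq:count}
N_n^\pm(B_R)\ge c_*nR^2 .
\end{equation}

If $f$ is flat, there are $K$ and $r$ for which \eqref{eq:H1} and \eqref{eq:H2} hold with $P=P_f$ for all large $R$. This proves (ii).

For (i), we apply \eqref{eq:count} around many centers. Normalize $P_f=1$, so that $K_f\ge1$. Choose $R_i\to\infty$ with $R_i^{-2}\int_{B_{R_i}}p\,d\mu\to1$, and let $p_i=p\,\mathbf 1_{B_{2R_i}}$. The measures $R_i^{-2}|\hat p_i|^2d\mu$ have bounded mass. After passing to a subsequence, they converge vaguely to a finite measure $\sigma$. Fix $r\ge1$ so large that
\[
\Delta:=\int_{\beta\ne0}e^{-2r^2|\beta|^2}d\sigma\le\frac{\eta}{4096K_f},
\]
and put $P(z)=(p*G_r)(z)$. Fix $R$, take $z$ uniformly distributed in $B_{R_i}$, and let $i\to\infty$. We need three facts.

First, $P(z)$ has mean $1+o(1)$, since the boundary error in its integral is $O(R_i^{3/2})$ by the Cauchy--Schwarz inequality. Its mean square is at most $K_f+o(1)$ by Jensen's inequality. By the Paley--Zygmund inequality, $P(z)\ge1/2$ with probability at least $1/(4K_f)-o(1)$.

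Second, $P-p_i*G_r\to0$ uniformly on $B_{R_i+4R}$. The multiplier of a difference of two translates is bounded by $2$ and vanishes at $\beta=0$. By Plancherel's identity, the mean of $\int_{B_{4R}}|P(z+w)-P(z)|^2d\mu(w)$ is thus at most $64\Delta R^2+o(1)$. This integral exceeds $\eta R^2/4$ with probability at most $1/(16K_f)+o(1)$.

Third, let $K=C_2K_f^2$ with a large absolute constant $C_2$. Then
\[
\int_{z+B_t}p^2\,d\mu\le Kt^2/4\qquad\text{for all }t>0,
\]
except with probability $1/(16K_f)$. For $t\le R_i$, this is the Hardy--Littlewood maximal inequality applied to $p_i^2$. For $t>R_i$, it follows from $z+B_t\subset B_{2t}$.

So, with probability at least $1/(8K_f)-o(1)$, the signal $W_z^*f$ satisfies \eqref{eq:H1} and \eqref{eq:H2} with $P=P(z)$. Neither $K$ nor $r$ depends on $R$. Take any $n\ge n_0(Kr)^{12}$, and then $R$ large. For these centers, \eqref{eq:count} gives $N_n^\pm(z+B_R)\ge c_*nR^2$. Integrating over $z\in B_{R_i}$, we obtain
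\[
R^2N_n^\pm(B_{R_i+R})\ge\Big(\frac1{8K_f}-o(1)\Big)R_i^2\,c_*nR^2,
\]
which proves (i).\qed

\subsection{Proof of Corollary \ref{cor:torus}}

For $f=\sum_k\delta_k$ one has $V_{h_n}f(u,v)=Zh_n(-u,v)$. The spectrograms and the charged zeros are periodic, with a cell of measure one. So (i) follows from Theorem \ref{thm:main}(ii).

For (ii), lift to the plane. After a dilation, a gauge transformation and possibly a reflection, the operator is $2-4D_+D_-$. The period cell then has measure $N$, the number of flux quanta. The eigenvalues are $4n+2$, each with multiplicity $N$, and the corresponding eigenspace is $D_+^n\ker D_-$ (see \cite[Section 2.2]{MR} for an explicit description).

An element of $\ker D_-$ is a bounded function $e^{-|z|^2/2}\sum_kf_kz^k/\sqrt{k!}$. Cauchy's estimates give $f_k=O((k+1)^{1/4})$, so it equals $F_0$ for the tempered distribution $f=\sum_k f_kh_k$. Every eigenfunction of level $n$ is therefore some $F_n$ with periodic $p$. Normalize $p$ to have mean one. Since $\ker D_-$ has finite dimension, these functions $p$ are uniformly bounded, and $p*G_r\to1$ uniformly over all of them as $r\to\infty$. Thus \eqref{eq:count} applies with $K$ and $r$ independent of the eigenfunction. Letting $R\to\infty$ gives at least $c_*nN$ zeros of each charge per cell, for all large $n$. Finally, the index $k$ of the eigenvalue satisfies $k\le(n+1)N\le2nN$.\qed

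\section{Conclusion}

Hermite windows of high order produce a density of at least order $n$ of zeros of each charge, for every flat signal, whether random or not. By Theorem \ref{thm:local}, only a small part of the plane is then far from either family of zeros on the scale $n^{-1/2}$. In particular, a dense pattern of zeros of both charges is not in itself evidence of noise.

Two questions are left open. We do not know whether the upper density in Theorem \ref{thm:main}(i) can be replaced by the lower density when $p$ has a positive lower mean. Nor do we know whether each charge has density asymptotic to $n/2$ for every flat signal, as \eqref{eq:noise} suggests, even in the case of the Dirac comb.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:charge}}\label{app:charge}

Work near a point, which we take to be $0$. Germs of real analytic functions form a unique factorization domain. So $F=g\tilde F$, where $g$ is real and the real and imaginary parts of $\tilde F$ are coprime. By the Weierstrass preparation theorem and the nonvanishing of the resultant, $\tilde F$ has no zero in a punctured neighborhood of $0$. Where $F\ne0$ we have $\Im(\nabla F/F)=\Im(\nabla\tilde F/\tilde F)$, and this gives the extension. We put $0$ in $\Sigma$ when $\tilde F(0)=0$. The set $\Sigma$ is locally finite.

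Suppose $0\in\Sigma$. For small $\rho$ and $0<|y|\le\rho$, Lemma \ref{lem:phase} bounds $\int_{-\rho}^\rho|\Im(\partial_x\tilde F/\tilde F)|\,dx$ by a constant times $1+|\log|\tilde F(iy)||$. This is integrable in $y$, because $\tilde F(iy)$ vanishes to finite order. The other component is treated in the same way, so the field is locally integrable.

Near $0$, its curl is supported at $0$. Let $\varphi$ be a test function with $\varphi(0)=0$. Cutting it off at scale $\rho$ does not change its pairing with the curl, and leaves a bounded gradient supported in $B_\rho$. Letting $\rho\to0$ shows that the pairing vanishes. The curl is therefore a multiple of $\delta_0$. The multiple is the circulation on a small circle, which is $2\pi$ times the winding number of $\tilde F$. At an isolated zero of $F$, the factor $g$ has constant sign on that circle, so $F$ and $\tilde F$ have the same winding number.\qed

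\subsection{Proof of Lemma \ref{lem:growth}}\label{app:growth}

The exponential series for $W_{\zeta/\kappa}h_n$ converges in $\mathcal S(\R)$. It writes $\Phi_z$ as a series of homogeneous polynomials in $(\zeta_1,\zeta_2)$. The polynomial of degree $l$ is $1/l!$ times a sum of $2^l$ terms. Each term is a product of $l$ factors $(\zeta_1\pm i\zeta_2)/\kappa$, a coefficient of modulus at most $(n+l)^{l/2}$, and some $F_k(z)$ with $|k-n|\le l$. Here $|F_k(z)|\le2^{l/2}\Theta(z)$. For $\zeta\in\C^2$, the polynomial is therefore bounded by
\[
\Theta(z)\frac{(2|\zeta|)^l(1+l/n)^{l/2}}{l!}\le\Theta(z)\Big(\frac{(C|\zeta|)^l}{l!}+\frac{(C|\zeta|/\sqrt n)^l}{\sqrt{l!}}\Big).
\]
Sum over $l$, using $\sum_l y^l/\sqrt{l!}\le\sqrt2\,e^{y^2}$.\qed

\subsection{Proof of Proposition \ref{prop:L2}}\label{app:L2}

\emph{Step 1: the growth of $\nu$.} Let $\Gamma(w)=\int p(z)p(z+w)\,d\mu(z)$. Apply \eqref{eq:fourier} with $g=h_0$ and $g'=W_wh_0$. Plancherel's identity gives $\Gamma(w)=\int e^{-|\beta+w|^2}d\nu(\beta)$. Integrating against $G_{\sqrt2\rho}$ gives $E_\rho=\int G_{\sqrt{1+2\rho^2}}\,d\nu$. Since $E_\rho$ is nonincreasing in $\rho$,
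\begin{equation}\label{eq:nu}
\nu(B_\rho)\le C\rho^2E_r\le C\rho^2E,\qquad\rho\ge r\ge1 .
\end{equation}

\emph{Step 2: the square of $F_n$.} We separate the center of mass from the relative variable, as for two particles in a Landau level \cite{Haldane}. Let $U$ be the unitary involution of $L^2(\R^2)$ given by the substitution $(s,t)\mapsto((s+t)/\sqrt2,(s-t)/\sqrt2)$. Then
\[
U(W_z\otimes W_w)U=W_{(z+w)/\sqrt2}\otimes W_{(z-w)/\sqrt2}.
\]
Moreover $U(h_n\otimes h_n)=(a_1^{*2}-a_2^{*2})^n(h_0\otimes h_0)/(2^nn!)$. Expanding gives the known beam splitter formula \cite{CST}
\[
U(h_n\otimes h_n)=\sum_{k=0}^nc_k\,h_{2k}\otimes h_{2n-2k},\qquad
c_k^2=4^{-n}\binom{2k}k\binom{2n-2k}{n-k}\le\frac{C}{\sqrt{(k+1)(n-k+1)}},
\]
with real $c_k$. Define a bounded conjugate-linear operator $T$ by $\ip{Tg}\varphi=\ip{U(f\otimes f)}{\varphi\otimes g}$, and put $b_m=\|Th_m\|^2$. Then
\begin{equation}\label{eq:square}
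\ip f{W_zW_wh_n}^2=\sum_{k=0}^nc_k\ip{Th_{2n-2k}}{W_{\sqrt2z}W_{\sqrt2w}h_{2k}} .
\end{equation}
Let $\ell=\lambda/\kappa\le1$. The operator $\int W_{\sqrt2w}G_\ell(w)\,d\mu(w)$ commutes with the rotations $e^{i\theta a^*a}$, so it is diagonal in the Hermite basis. Its eigenvalues are
\[
\sigma_k=\int L_k(2|w|^2)e^{-|w|^2}G_\ell(w)\,d\mu(w)=\frac{(1-\ell^2)^k}{(1+\ell^2)^{k+1}},
\qquad\text{so}\qquad\sigma_{2k}^2\le e^{-8k\ell^2}\le e^{-k\lambda^2/n}.
\]
By \eqref{eq:square} and Moyal's identity,
\[
\|F_n\|_4^4=\frac12\sum_kc_k^2\,b_{2n-2k},\qquad\|Y_\lambda\|_2^2=\frac12\sum_kc_k^2\,\sigma_{2k}^2\,b_{2n-2k}.
\]
Both bounds in \eqref{eq:L4} will thus follow from
\begin{equation}\label{eq:sum}
\sum_{k=0}^n\omega_k\,b_{2n-2k}\le C\Ecal(\lambda),\qquad\omega_k=\frac{e^{-k\lambda^2/n}}{\sqrt{(k+1)(n-k+1)}}.
\end{equation}

\emph{Step 3: averages of $b_m$.} Let $g$ be a unit vector with $U(g\otimes g)=g\otimes g$, for instance a centered Gaussian. Moyal's identity gives
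\begin{equation}\label{eq:gauss}
\|TW_wg\|^2=\int\Big|F_g\Big(\frac{z+w}{\sqrt2}\Big)\Big|^2\Big|F_g\Big(\frac{z-w}{\sqrt2}\Big)\Big|^2d\mu(z)\le2\|F_g\|_4^4 .
\end{equation}
For $g=h_0$ the integral is $2\Gamma(\sqrt2w)$. Average over the circle $|w|^2=s$, using $W_wh_0=e^{-s/2}\sum_m\bar w^mh_m/\sqrt{m!}$. This gives
\[
\sum_m\frac{e^{-s}s^m}{m!}\,b_m=2\int|\hat p(\beta)|^2J_0\big(2\sqrt{2s}\,|\beta|\big)\,d\mu(\beta).
\]
Split the integral at $|\beta|=1/r$, and use $|J_0(t)|\le\min(1,Ct^{-1/2})$. The Poisson weights are at least $1/(C\sqrt s)$ for $|m-s|\le\sqrt s$. We conclude that
\begin{equation}\label{eq:block}
\sum_{|m-s|\le\sqrt s}b_m\le C\sqrt s\,\min\big(E,\ E_r+r^{1/2}s^{-1/4}E\big),\qquad s\ge1 .
\end{equation}

\emph{Step 4: a single $b_m$.} Inequality \eqref{eq:block} only gives $b_m\le C\sqrt m\,E$, which is not enough to make the term $k=0$ of \eqref{eq:sum} small. We claim that
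\begin{equation}\label{eq:single}
b_m\le C(m+1)^{1/3}E .
\end{equation}
For $d\ge2$, let $g(t)=d^{1/2}h_0(dt)$ and $g_\theta=e^{i\theta a^*a}g$. Since $U$ commutes with $e^{i\theta a^*a}\otimes e^{i\theta a^*a}$, inequality \eqref{eq:gauss} applies to each $g_\theta$. For $\beta=x+iy$ one has $|\ip{W_\beta g}g|^2=e^{-d^2x^2-y^2/d^2}$, and replacing $g$ by $g_\theta$ rotates this function. By \eqref{eq:fourier}, and by \eqref{eq:nu} on dyadic annuli,
\[
\frac1{2\pi}\int_0^{2\pi}\|F_{g_\theta}\|_4^4\,d\theta\le C\int\frac{e^{-|\beta|^2/d^2}}{1+d|\beta|}\,d\nu(\beta)\le CE,
\]
uniformly in $d$. For any $w$, we have
\[
\ip{W_wg}{h_m}h_m=\frac1{2\pi}\int_0^{2\pi}e^{-im\theta}e^{i\theta a^*a}W_wg\,d\theta,
\qquad e^{i\theta a^*a}W_wg=W_{e^{-i\theta}w}\,g_\theta .
\]
Applying $T$ and \eqref{eq:gauss}, we find that
\begin{equation}\label{eq:overlap}
|\ip{W_wg}{h_m}|^2\,b_m\le CE\qquad\text{for all }w\in\C,\ d\ge2 .
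\end{equation}
We now place $g$ at the turning point $t_m=\sqrt{(2m+1)/(2\pi)}$ of $h_m$. The functions $y\mapsto m^{1/12}h_m(t_m+m^{-1/6}y)$ are uniformly bounded, and they converge locally uniformly to $\alpha_1\mathrm{Ai}(\alpha_2y)$ for some constants $\alpha_1,\alpha_2>0$ \cite[Theorems 8.22.9 and 8.91.3]{Szego}. Take $d=d_0m^{1/6}$ and $W_wg=g(\cdot-t_m)$. By dominated convergence,
\[
m^{1/6}\ip{W_wg}{h_m}\longrightarrow\alpha_1d_0^{-1/2}\int h_0(y)\,\mathrm{Ai}(\alpha_2y/d_0)\,dy .
\]
Since $\mathrm{Ai}(0)>0$, the limit is positive for a large absolute constant $d_0$. So \eqref{eq:overlap} gives \eqref{eq:single} for large $m$. For the remaining $m$, use \eqref{eq:block}.

\emph{Step 5: proof of \eqref{eq:sum}.} For bounded $n$, \eqref{eq:single} suffices. For large $n$, we split the sum in four.
\begin{itemize}
\item For $k\le n^{1/6}$, \eqref{eq:single} gives at most $Cn^{-1/2}n^{1/12}n^{1/3}E=Cn^{-1/12}E$.
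\item For $n^{1/6}<k\le\sqrt n$, we have $\omega_k\le Cn^{-7/12}$, and the $b_{2n-2k}$ add up to at most $C\sqrt n\,E$ by \eqref{eq:block}. This again gives $Cn^{-1/12}E$.
\item For $k\ge n-\sqrt n$, \eqref{eq:block} gives at most $Cn^{-1/2}\sum_{m\le2\sqrt n}(m+1)^{-1/2}b_m\le Cn^{-1/4}E$.
\item Divide the range $\sqrt n<k<n-\sqrt n$ into blocks of length comparable to $\sqrt{n-k}$. As $\lambda^2\le\sqrt n$, the weight $\omega_k$ varies by a bounded factor on each block. By \eqref{eq:block}, this range gives at most $C(E_r+r^{1/2}n^{-1/8}E)\sum_k\omega_k$.
\end{itemize}
Since $\sum_k\omega_k\le C/\lambda$, this proves \eqref{eq:sum}, and hence \eqref{eq:L4}.

\emph{Step 6: proof of \eqref{eq:high}.} The first bound in \eqref{eq:L4} also holds for $F_{n-1}$ and $F_{n+1}$, by the same proof. By Plancherel's identity and H\"older's inequality,
\[
\int\big(|\tau_0|^2+|\tau_1|^2\big)\,d\nu\le C\Ecal(1).
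\]
The region $|\beta|>\kappa/2$ therefore contributes at most $C\lambda^{-2}\Ecal(1)\le C\Ecal(\lambda)$. If $r>n^{1/12}$, then $\Ecal(1)\le2\Ecal(\lambda)$, and the same bound finishes the proof. Assume then that $r\le n^{1/12}$.

For $|\beta|\le\kappa/2$, \eqref{eq:laguerre} gives $|\tau_0|^2+|\tau_1|^2\le C/(\kappa|\beta|)$. By \eqref{eq:nu}, the region $1/r<|\beta|\le r$ contributes at most $Cr^3E/\kappa\le Crn^{-1/12}E$. The region $r<|\beta|\le\kappa/2$ contributes at most
\[
CE_r\sum_{\rho\in\{r,2r,4r,\dots\}}\frac\rho\kappa\,\min\Big(1,\frac{\kappa^2}{\lambda^2\rho^2}\Big)\le\frac{CE_r}\lambda .
\]
This completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:local}}\label{app:local}

In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$. They may depend on $K,r,\lambda,n$, but not on $f$ or $\eta$.

\emph{Truncation.} Fix a smooth function $0\le\varphi\le1$, equal to $1$ on $B_3$ and supported in $B_4$. Put $\varphi_R=\varphi(\cdot/R)$, $\Omega=\varphi_R^2$, and
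\[
f^R=\int\varphi_R(w)F_0(w)W_wh_0\,d\mu(w)\in L^2(\R).
\]
A superscript $R$ marks the objects attached to $f^R$. Let $k\le n+1$, and let $\Lambda_k(w)=|\ip{h_0}{W_wh_k}|$, which decays rapidly. By \eqref{eq:repro}, we have $|F_k|\le|F_0|*\Lambda_k$ and
\[
|F_k^R-\varphi_RF_k|(z)\le\int|\varphi_R(z-w)-\varphi_R(z)|\,|F_0(z-w)|\,\Lambda_k(w)\,d\mu(w).
\]
The first factor is at most $C|w|/R$, and it vanishes unless $|z-w|\le4R+|w|$. Minkowski's inequality and \eqref{eq:H1} give
\[
\|F_k\|_{L^4(B_t)}=O(t^{1/2})\quad(t\ge R),\qquad\|F_k^R-\varphi_RF_k\|_4=O(R^{-1/2}).
\]
Hence $|F_k^R|^2-\Omega|F_k|^2$ and $(F_k^R)^2-\Omega F_k^2$ are $O(1)$ in $L^2$. It follows that $\psi^R-\psi$ is $O(1)$ in $L^2(B_{3R})$. Also $X_\lambda^R-X_\lambda$ and $Y_\lambda^R-Y_\lambda$ are $O(1)$ in $L^2(B_{2R})$, because points outside $B_{3R}$ only enter through a Gaussian tail. So it suffices to prove \eqref{eq:M2} and \eqref{eq:M3} for $f^R$.

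Let $Z=p^R*G_r$. The same commutator estimate gives $\|(\Omega p)*G_r-\Omega\,(p*G_r)\|_2=O(1)$. By \eqref{eq:H2},
\begin{equation}\label{eq:Z}
\|Z-\Omega\|_2\le\sqrt\eta\,R+O(1).
\end{equation}
For large $R$, we thus have $E^R\le CKR^2$ and $E_r^R\le CR^2$. The assumption $n\ge(\lambda Kr)^{12}$ then gives $\Ecal^R(\lambda)\le CR^2/\lambda$. The bound on $Y_\lambda$ follows from \eqref{eq:L4}.

\emph{The mass and the stream function.} We drop the superscript $R$ in this paragraph. We have $\hat X_\lambda=\chi_f\tau_0e^{-\lambda^2|\beta|^2/\kappa^2}$ and $|\hat\psi|=\kappa|\chi_f\tau_1|/(2|\beta|)$. In particular, for $|w|\le2\lambda/\kappa$,
\[
\|\psi(\cdot+w)-\psi\|_2^2\le4\lambda^2\int\min\Big(1,\frac{\kappa^2}{\lambda^2|\beta|^2}\Big)|\tau_1|^2\,d\nu .
\]
The measures $R^{-2}|\hat\Omega|^2d\mu$ have constant mass and concentrate at $0$ as $R\to\infty$. So, by \eqref{eq:high}, the frequencies $|\beta|>1/r$ contribute at most $CR^2/\lambda+o(R^2)$ to the last integral and to $\|X_\lambda-\Omega\|_2^2$.

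For $|\beta|\le1/r$, we have $\chi_f=e^{(r^2+1/2)|\beta|^2}\hat Z$. On this disc, therefore, $\hat X_\lambda=\tilde\tau_0\hat Z$ and $\chi_f\tau_1=\tilde\tau_1\hat Z$. The functions $\tilde\tau_0,\tilde\tau_1$ are continuous, independent of $R$ and bounded by $e^{3/2}$, with $\tilde\tau_0(0)=1$ and $\tilde\tau_1(0)=0$. By \eqref{eq:Z}, these frequencies contribute at most
\[
C\|Z-\Omega\|_2^2+2\int_{|\beta|\le1/r}\big(|\tilde\tau_0-1|^2+|\tilde\tau_1|^2\big)|\hat\Omega|^2\,d\mu\le C\eta R^2+o(R^2).
\]
This proves \eqref{eq:M2} and \eqref{eq:M3} for large $R$.

\emph{The size function.} Let $H_k(w)=|w|^{2k}e^{-|w|^2}/k!$. For every $k$ one has $|F_k|^2*G_1=p*H_k$. For square integrable signals this follows from \eqref{eq:fourier}. It extends to $f$ by letting the cutoff radius tend to infinity. Hence
\[
\int_{B_{2R}}|F_k|^2\,d\mu\le C\int H_k(w)\Big(\int_{B_{2R+|w|}}p\,d\mu\Big)d\mu(w).
\]
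For $|w|\le2R$ and $R\ge r$, the inner integral is at most $C\int_{B_{4R}}p*G_r\,d\mu\le CR^2$, by \eqref{eq:H2}. For $|w|>2R$ it is at most $4\sqrt K|w|^2$, by \eqref{eq:H1}. So $\int_{B_{2R}}|F_k|^2d\mu\le CR^2+C\sqrt K(k+1)$. Summing with the weights $2^{-|k-n|}$ gives \eqref{eq:M1} once $R^2\ge\sqrt K\,n$.\qed

\end{document}
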